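\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}

\begin{document}
\title{\bf A Counting Proof of Posterior Consistency for Copula Models with Mixed and Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based Gaussian copulas are used to impute data of mixed types without modeling any margin. Feldman and Kowal's main theoretical result is that, under missingness-at-random, the rank-likelihood posterior is strongly consistent for the copula correlation and, through their margin adjustment, for each marginal distribution. Their argument passes through limits of order statistics, Doob's theorem, and consistent polychoric and polyserial estimators. We give a self-contained proof from one counting inequality and compactness. It treats all margins and all priors on positive semi-definite correlation matrices at once, and it gives exponential concentration. It applies to the posterior that is actually sampled, even when ties or missingness prevent the rank likelihood from being a true likelihood. We make explicit the identification conditions without which the statements are false. The companion result on the margin adjustment with known latent data reduces to a one-line probability calculation.
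\end{abstract}

\section{Introduction}

An imputation model for incomplete multivariate data has to learn two things: how the variables depend on one another, and how each is distributed. The second task is harder than it looks. Under \emph{missingness-at-random} (MAR; Rubin, 1976), the chance that one variable is recorded may depend on the recorded values of the others. The recorded values of a variable are then a biased sample from its margin.

Hoff (2007) estimates dependence from ranks alone, using a Gaussian copula and the extended rank likelihood (RL). Feldman and Kowal (2024), hereafter FK, recover the margins from the latent variables of the same posterior, a device they call the \emph{margin adjustment}. Their Theorem~3 and Corollary~1 assert strong posterior consistency under MAR for the correlation matrix and the margins. These rest on their Theorems~1 and~2, which concern the margin adjustment evaluated at the true latent data. We use the numbering of arXiv:2210.14988.

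The existing proofs follow one plan. Gu and Ghosal (2009) applied the theorem of Doob (1949) to a rank likelihood for continuous data. Murray et al.\ (2013) carried the argument to Gaussian copulas with mixed margins, Cui et al.\ (2019) to data missing completely at random, and FK to MAR. In a different direction, Ch\'erief-Abdellatif and N\"af (2026) study nonparametric Bayesian estimation under general MAR using the ordinary ignorable likelihood.

The route through Doob's theorem has two costs. First, it needs a consistent estimator that is measurable with respect to the ranks. FK construct one through uniform order statistics, conditional densities with a separate discrete case, and published results on polychoric and polyserial correlations. Second, Doob's theorem concerns exact conditional distributions, and the RL posterior is in general not one. Feldman and Gu (2026) point this out for ties; in their deep copula model they handle ties by assuming that the normalized log RL converges uniformly to a contrast maximized at the truth. Section~\ref{sec:rl} shows that MAR causes the same difficulty even without ties.

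We instead count the data sets that are compatible with a given latent matrix. The resulting proof has three features:
\begin{enumerate}
\item It needs no auxiliary estimator, martingale theorem, or density, and it does not use FK's Theorems~1 and~2.
\item One calculation covers every dimension, every type of margin, every MAR mechanism, and singular correlation matrices.
\item The same bound gives consistency for the correlation and for the margins.
\end{enumerate}

Several ingredients are borrowed. Averaging the truth over the prior is Doob's idea, and exponential bounds on posterior mass go back to Schwartz (1965). Conditioning on the few rows that determine a set of thresholds is the sample compression argument of Littlestone and Warmuth (1986). Its closest use for the RL is by Hoff and Basu (2026), who decompose the RL of a binary regression according to the row that attains the threshold. Our test functions come from the variational formula for relative entropy (Donsker and Varadhan, 1975). The compactness step follows Wald (1949) and Kiefer and Wolfowitz (1956).

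Section~\ref{sec:model} sets out the model and discusses identification. Section~\ref{sec:ma} defines the margin adjustment and states the consistency results, and Section~\ref{sec:conc} concludes. The supplement contains the proofs.

\section{Bayesian Copula Models with Missing Data}\label{sec:model}

\subsection{The Gaussian Copula}

Fix $p\ge2$ and arbitrary distribution functions $F_1,\dots,F_p$. The rows $(Z_i,Y_i,R_i)$ are i.i.d., with
\begin{equation}\label{eq:model}
Z_i\sim N_p(0,C_0),\qquad Y_{ij}=F_j^{-1}\{\Phi(Z_{ij})\},\qquad \Pr(R_i=r\mid Z_i)=w_r(Y_i).
\end{equation}
Here $C_0$ is a correlation matrix, $r\in\{0,1\}^p$, and $R_{ij}=0$ means that $Y_{ij}$ is observed. The functions $w_r\ge0$ are measurable, do not depend on $C_0$, and sum to one on $\mathbb R^p$. Write $P_0$ for the law of $Y_i$ and $E_0$ for expectation under \eqref{eq:model}.

Call a family of functions $v=(v_r)$ \emph{observable} if each $v_r(y)$ depends only on $y^{obs}=(y_j:r_j=0)$. MAR is the assumption that $w$ is observable.

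\subsection{The Rank-Likelihood Posterior}\label{sec:rl}

Let $\Pi$ be a prior on the positive semi-definite $p\times p$ correlation matrices. Let $Q$ be the joint law of $C\sim\Pi$ and an $n\times p$ matrix $z$ whose rows are i.i.d.\ $N_p(0,C)$ given $C$. The first $n$ rows of data define
\[
\mathcal D=\{z:\ z_{ij}<z_{kj}\text{ whenever }R_{ij}=R_{kj}=0\text{ and }Y_{ij}<Y_{kj}\}.
\]
The RL is $Q(\mathcal D\mid C)$, and the RL posterior of $(C,z)$ is
\[
\Pi_n=Q(\,\cdot\mid z\in\mathcal D).
\]
This is the target of FK's Gibbs sampler, which they write as $\Pi\{\cdot\mid Z_n^{obs}\in\mathcal D(Y_n^{obs})\}$. The true latent matrix $Z$ always lies in $\mathcal D$, and $\mathcal D$ has finitely many possible values. Hence $Q(\mathcal D)>0$ almost surely for $\Pi$-almost every $C_0$.

To see that $\Pi_n$ is not an exact posterior, take $n=p=2$, continuous margins, and correlation $\rho$. Always observe $Y_{i2}$, and observe $Y_{i1}$ exactly when $Z_{i2}>0$. Let $A,B$ be independent standard normals and $\beta=\rho/\sqrt{2(1-\rho^2)}$. A given concordant ranking of two complete rows has RL $\frac12E\Phi(\beta|A-B|)$, but its probability is $\frac18E\Phi\big(\beta\,\big||A|-|B|\big|\big)$. The ratio of probability to RL is $1/4$ at $\rho=0$ and is smaller for $0<\rho<1$.

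\subsection{Identification}\label{sec:id}

FK state their results without an identification hypothesis, but one is needed. Let $p=2$, always observe $Y_{i2}=\one\{Z_{i2}>0\}$, and observe $Y_{i1}=Z_{i1}$ exactly when $Y_{i2}=1$. This mechanism is MAR, and about half of the rows are complete. With $k$ complete rows, exchangeability gives $Q(\mathcal D\mid C)=(n-k)!/n!$ for every $C$. The posterior of $C$ therefore equals the prior for every $n$.

Put $\Rbar=[-\infty,\infty]$. Let $\mathcal M$ be the set of pairs $(C,P)$ such that $C$ is in the support of $\Pi$ and $P$ is the law of
\[
h(\zeta)=(h_1(\zeta_1),\dots,h_p(\zeta_p)),\qquad \zeta\sim N_p(0,C),
\]
for some nondecreasing $h_j:\mathbb R\to\Rbar$. Infinite values are allowed in order to close the model; ranks cannot tell them from finite endpoints. Set $w_r(y)=0$ when a coordinate of $y^{obs}$ is infinite, so that $\sum_rw_r\le1$ on $\Rbar^p$. The \emph{observed-data measure} of a law $P$ on $\Rbar^p$ is given by
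\[
\mu_P(\{r\}\times B)=\int \one\{y^{obs}\in B\}\,w_r(y)\,P(dy).
\]
Write $\mu_0=\mu_{P_0}$. We say that $C_0$ is \emph{identified} if every $(C,P)\in\mathcal M$ with $\mu_P=\mu_0$ has $C=C_0$. We say that $(C_0,P_0)$ is identified if, in addition, every such pair has $P=P_0$. When identification fails, two parameter values generate the same data, and no procedure is consistent at both.

Finally, call variable $j$ \emph{visible} if $\Pr(R_{1j}=0\mid Z_{1j})>0$ almost surely. The customary positivity assumption implies all of these conditions.

\begin{proposition}\label{prop:id}
Suppose that no $F_j$ is a point mass, and that each pair of variables is jointly observed in some pattern $r$ with $w_r(Y_1)>0$ almost surely. Then $(C_0,P_0)$ is identified and every variable is visible.
\end{proposition}

The results below do not assume positivity. They also cover identified designs in which a question is never put to some respondents.

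\section{The Margin Adjustment}\label{sec:ma}

\subsection{Definition and Theory}

For a latent matrix $z$ and $x\in\mathbb R$, the margin adjustment is
\begin{equation}\label{eq:ma}
\tilde F_j(x)=G_j\{Z_j^n(x)\},\qquad Z_j^n(x)=\max\{z_{ij}:\ i\le n,\ R_{ij}=0,\ Y_{ij}\le x\}.
\end{equation}
Here $\max\emptyset=-\infty$, and $G_j$ is the latent marginal distribution function, which is $\Phi$ under \eqref{eq:model}. The first result is a sharp form of FK's Theorems~1 and~2. It needs neither normality nor MAR.

\begin{theorem}\label{thm:oracle}
Let $(Z_{ij},R_{ij})_{i\ge1}$ be i.i.d., where $Z_{ij}$ has continuous distribution function $G_j$. Let $Y_{ij}=h(Z_{ij})\sim F_j$ with $h$ nondecreasing, and evaluate \eqref{eq:ma} at $z=Z$. Then $\tilde F_j(x)\to F_j(x)$ almost surely if and only if $F_j(x)=0$ or
\[
q_\epsilon:=\Pr\{R_{1j}=0,\ F_j(x)-\epsilon<G_j(Z_{1j})\le F_j(x)\}>0\quad\text{for all }\epsilon>0.
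\]
In particular, convergence holds at every $x$ if variable $j$ is visible.
\end{theorem}

MAR alone does not suffice, as the example of Section~\ref{sec:id} shows when the correlation is one and $x<0$.

FK avoid the empty maximum by using $\tilde F_j(\max\{x,m_n\})$, where $m_n$ is the smallest observed value. Our consistency results transfer to that convention as follows. If $F_j(x)>0$, consistency of \eqref{eq:ma} forces $m_n\le x$ eventually, and the two versions then agree. Suppose $F_j(x)=0$ and $F_j$ has no atom at its lower endpoint. Then their version is eventually at most $\tilde F_j(x')$ for any continuity point $x'$ with $F_j(x')>0$, and $F_j(x')$ can be made arbitrarily small. In the remaining case their version estimates the mass of the lowest atom rather than zero, so the convention in \eqref{eq:ma} is required.

\subsection{The Imputation Distribution}

A draw $(C,z)$ from $\Pi_n$ imputes values through the nondecreasing maps
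\[
\tilde h_j(t)=\min\{Y_{ij}:\ i\le n,\ R_{ij}=0,\ z_{ij}\ge t\},\qquad\min\emptyset=+\infty.
\]
Let $\tilde P$ be the law of $\tilde h(\zeta)$ for a new $\zeta\sim N_p(0,C)$, so that $(C,\tilde P)\in\mathcal M$. For real $x$,
\begin{equation}\label{eq:inverse}
\tilde h_j(t)\le x\iff t\le Z_j^n(x).
\end{equation}
Thus the margins of $\tilde P$ are exactly the $\tilde F_j$.

For an observable family $v$ of functions bounded away from $0$ and $\infty$, put
\[
s=\sum_rv_r,\qquad Ps=\int s\,dP,\qquad \ell(v)=E_0\log\frac{v_{R_1}(Y_1)}{w_{R_1}(Y_1)}.
\]
The last expectation is finite because $-\sum_rw_r\log w_r\le p\log2$. The following inequality is the core of the proof.

\begin{lemma}\label{lem:count}
For $\Pi$-almost every $C_0$, almost surely, every observable family $v$ of positive continuous functions on $\Rbar^p$ satisfies
\begin{equation}\label{eq:key}
\limsup_{n\to\infty}\frac1n\log\int(\tilde Ps)^{-n}\,d\Pi_n\le-\ell(v).
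\end{equation}
\end{lemma}

The reason is that each threshold $Z_j^n(x)$ is an entry of $z$. On a finite grid of values $x$, the thresholds are specified by naming a bounded number of rows. There are only polynomially many ways to do so, and under $Q$ the other rows remain conditionally independent.

\subsection{Strong Posterior Consistency under MAR}

Suitable choices of $v$ exclude every law that disagrees with the observed data. This step needs no identification.

\begin{theorem}\label{thm:conc}
Assume MAR. For $\Pi$-almost every $C_0$, almost surely, $\Pi_n(\tilde P\in\mathcal K)\to0$ exponentially fast for every weakly closed set $\mathcal K$ of laws on $\Rbar^p$ that contains no $P$ with $\mu_P=\mu_0$.
\end{theorem}

FK's Theorem~3 and Corollary~1 follow by choosing $\mathcal K$.

\begin{theorem}\label{thm:main}
Assume MAR, and let $\Pi$ have a $\nu$-almost everywhere positive density with respect to a measure $\nu$ on the positive semi-definite correlation matrices. For $\nu$-almost every identified $C_0$ and every neighborhood $\mathcal A$ of $C_0$,
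\[
\Pi_n(C\in\mathcal A)\to1\quad\text{almost surely.}
\]
\end{theorem}

\begin{corollary}\label{cor:margins}
In the setting of Theorem~\ref{thm:main}, for $\nu$-almost every $C_0$ such that $(C_0,P_0)$ is identified, and every $\epsilon>0$,
\[
\Pi_n\{|\tilde F_j(x)-F_j(x)|<\epsilon\}\to1\quad\text{almost surely}
\]
at every continuity point $x$ of $F_j$. This holds at every $x\in\mathbb R$ if variable $j$ is visible, which is automatic when $C_0$ is nonsingular.
\end{corollary}

Visibility cannot be dropped at an atom when $C_0$ is singular. Let $\Pi$ be the point mass at correlation one, always observe a uniform $Y_{i2}$, and hide $Y_{i1}=\max(Y_{i2},1/2)$ when $1/4<Y_{i2}\le1/2$. Monotonicity identifies $F_1$, yet $\tilde F_1(1/2)$ concentrates at $1/4$.

\section{Conclusion}\label{sec:conc}

Posterior consistency for the rank likelihood and the margin adjustment follows from counting the data sets compatible with a latent matrix. The proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm:conc} use only that the latent rows are conditionally i.i.d.\ with continuous margins. The Gaussian form enters later, through compactness of $\mathcal M$ and Proposition~\ref{prop:id}. Those are therefore the points to examine in extending the results to FK's Gaussian mixture copula. Contraction rates would require a grid that is refined with $n$, and we have not pursued them.

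\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Cui, R., Bucur, I.~G., Groot, P., and Heskes, T. (2019). A novel Bayesian approach for latent variable modeling from mixed data with missing values. \emph{Statistics and Computing}, 29:977--993.

Donsker, M.~D. and Varadhan, S.~R.~S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47.

Doob, J.~L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

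Feldman, J. and Kowal, D.~R. (2024). Nonparametric copula models for multivariate, mixed, and missing data. \emph{Journal of Machine Learning Research}, 25(164):1--50. arXiv:2210.14988.

Gu, J. and Ghosal, S. (2009). Bayesian ROC curve estimation under binormality using a rank likelihood. \emph{Journal of Statistical Planning and Inference}, 139:2076--2083.

Hoff, P.~D. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Annals of Applied Statistics}, 1:265--283.

Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics}, 27:887--906.

Littlestone, N. and Warmuth, M.~K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

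Murray, J.~S., Dunson, D.~B., Carin, L., and Lucas, J.~E. (2013). Bayesian Gaussian copula factor models for mixed data. \emph{Journal of the American Statistical Association}, 108:656--665.

Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360.

Rubin, D.~B. (1976). Inference and missing data. \emph{Biometrika}, 63:581--592.

Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601.
\par\endgroup

\newpage
\begin{center}
\bf\large Supplement to ``A Counting Proof of Posterior Consistency for Copula Models with Mixed and Missing Data''
\end{center}
\appendix
\section{Proofs}

Theorem~\ref{thm:main} depends only on Lemma~\ref{lem:count} and Theorem~\ref{thm:conc}.

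\restate{Proposition~\ref{prop:id}}{If no margin is a point mass and each pair is jointly observed in a pattern $r$ with $w_r(Y_1)>0$ almost surely, then $(C_0,P_0)$ is identified and every variable is visible.}

\begin{proof}
Visibility is immediate. Let $(C,P)\in\mathcal M$ have $\mu_P=\mu_0$, and let $r$ be the given pattern for the pair $j,k$. The laws of $y^{obs}$ under $P$ and $P_0$ agree on $\{w_r>0\}$. That set has $P_0$-probability one, so they agree everywhere. In particular, $P$ and $P_0$ have the same margins.

Choose $x_j,x_k$ with $a=\Phi^{-1}\{F_j(x_j)\}$ and $b=\Phi^{-1}\{F_k(x_k)\}$ finite. Then $\Pr(\zeta_j\le a,\zeta_k\le b)$ is the same under $C$ and $C_0$. As a function of the correlation, this probability is continuous on $[-1,1]$. Its derivative on $(-1,1)$ is the bivariate normal density at $(a,b)$ (Plackett, 1954), which is positive. Hence $C=C_0$, and so $P=P_0$.
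\end{proof}

\restate{Theorem~\ref{thm:oracle}}{At the true latent data, $\tilde F_j(x)\to F_j(x)$ almost surely if and only if $F_j(x)=0$ or $q_\epsilon>0$ for all $\epsilon>0$.}

\begin{proof}
The sets $\{t:h(t)\le x\}$ and $\{t:G_j(t)\le F_j(x)\}$ are lower half-lines, hence nested. Both have probability $F_j(x)$ under $G_j$, so they differ by a null set. Thus $\tilde F_j(x)$ is the largest of the values $G_j(Z_{ij})\le F_j(x)$ with $i\le n$ and $R_{ij}=0$, or zero if there are none. It is nondecreasing in $n$ and at most $F_j(x)$. For $0<\epsilon\le F_j(x)$,
\[
\Pr\{\tilde F_j(x)\le F_j(x)-\epsilon\}=(1-q_\epsilon)^n.\qedhere
\]
\end{proof}

\restate{Lemma~\ref{lem:count}}{For $\Pi$-almost every $C_0$, almost surely, \eqref{eq:key} holds for every observable family of positive continuous functions.}

\begin{proof}
Fix rationals $a_1<\dots<a_m$, and call $\#\{l:t>a_l\}$ the \emph{cell} of $t\in\Rbar$. It suffices to treat a single observable family $v$ whose values are positive rationals depending only on the cells of the coordinates. Indeed, as the grid varies there are countably many such families, and they approximate every positive continuous observable family uniformly. Changing each $\log v_r$ by at most $\eta$ changes each side of \eqref{eq:key} by at most $\eta$. We regard $v_r$ and $s$ as functions of cell vectors.

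Let the \emph{record} $T$ consist of $R_1,\dots,R_n$, the ordering (with ties) of the observed entries in each column, and the cells of those entries. Let $K$ be the number of groups of two or more tied observed entries, summed over columns. For $0<\delta<1$, define
\[
V=\prod_{i=1}^nv_{R_i}(Y_i),\qquad W=\prod_{i=1}^nw_{R_i}(Y_i),\qquad
M_n=\delta^{2K}\,\frac VW\int(\tilde Ps)^{-n}\,d\Pi_n.
\]
The record takes finitely many values $\tau$. It determines $\mathcal D$, $K$ and $V$, and by \eqref{eq:inverse} it determines $\tilde Ps$ as a function of $(C,z)$. We mark this dependence by a subscript $\tau$.

\emph{Step 1: cancel the normalizing constant.} Draw $C_0$ from $\Pi$, so that $(C_0,Z)$ has law $Q$, and let $E$ be the resulting expectation. The event $T=\tau$ forces $Z\in\mathcal D_\tau$ and prescribes the patterns. Given $Z$, the probability of those patterns is the corresponding value of $W$. Therefore $E[\one\{T=\tau\}/W]\le Q(\mathcal D_\tau)$. This cancels the denominator of $\Pi_n$:
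\begin{equation}\label{eq:swap}
EM_n\le\int\sum_{\tau:\,z\in\mathcal D_\tau}\delta^{2K_\tau}\,V_\tau\,(\tilde Ps)_\tau^{-n}\;dQ(C,z).
\end{equation}

\emph{Step 2: count the records.} Fix $(C,z)$. We may assume that no column of $z$ contains a tie. If $z\in\mathcal D_\tau$, each tied group of $\tau$ is a consecutive run when the observed entries of its column are sorted by $z$. Encode such a $\tau$ by three items:
\begin{enumerate}
\item its patterns $r_1,\dots,r_n$;
\item the set $S$ of positions $(i,j)$ that begin or end a tied group, so that $|S|=2K_\tau$;
\item the array $I\in\{0,\dots,n\}^{p\times m}$ of row indices such that $Z_j^n(a_l)=z_{I_{jl},j}$, where $z_{0j}=-\infty$.
\end{enumerate}
For any $I$ and $\zeta\in\mathbb R^p$, define a cell vector $c_I(\zeta)$ and a number $\sigma_I$ by
\[
c_I(\zeta)_j=\#\{l:\zeta_j>z_{I_{jl},j}\},\qquad \sigma_I=\int s\{c_I(\zeta)\}\,N_p(d\zeta;0,C).
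\]
The first two items recover the ordering with ties. Since $z\in\mathcal D_\tau$, the observed entry $(i,j)$ has cell $c_I(z_i)_j$. The encoding is therefore injective. Observability of $v$ and \eqref{eq:inverse} give
\[
V_\tau=\prod_iv_{r_i}\{c_I(z_i)\},\qquad(\tilde Ps)_\tau=\sigma_I.
\]
Enlarge the sum in \eqref{eq:swap} to all choices of the three items. Summing $\delta^{|S|}$ over $S$ gives $(1+\delta)^{np}$, and summing over $r_i$ replaces $v_{r_i}$ by $s$. Hence
\[
EM_n\le(1+\delta)^{np}\sum_I\int\prod_{i=1}^n\frac{s\{c_I(z_i)\}}{\sigma_I}\,dQ.
\]
For fixed $I$, condition on $C$ and on the at most $pm$ rows named in $I$. This fixes $c_I$ and $\sigma_I$. Each named row contributes a factor of at most $\kappa=\max s/\min s$. The other factors are conditionally independent with mean one. Thus
\begin{equation}\label{eq:bound}
EM_n\le(1+\delta)^{np}\{\kappa(n+1)\}^{pm}.
\end{equation}

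\emph{Step 3: take limits.} By Markov's inequality and the Borel--Cantelli lemma, almost surely $M_n$ is eventually at most $n^2$ times the bound in \eqref{eq:bound}. By Fubini's theorem, the same holds under \eqref{eq:model} for $\Pi$-almost every fixed $C_0$.

The strong law gives $n^{-1}\log(V/W)\to\ell(v)$. It also gives $K/n\to0$. To see this, note that ties in column $j$ almost surely occur only at atoms of $F_j$. For any finite set $A$ of atoms, that column therefore has at most $|A|+\#\{i\le n:Y_{ij}\text{ is an atom outside }A\}$ tied groups, and the mass of the atoms outside $A$ can be made arbitrarily small.

The left side of \eqref{eq:key} is thus at most $-\ell(v)+p\log(1+\delta)$. Let $\delta\downarrow0$ along a sequence.
\end{proof}

\restate{Theorem~\ref{thm:conc}}{Under MAR, for $\Pi$-almost every $C_0$, almost surely, $\Pi_n(\tilde P\in\mathcal K)\to0$ exponentially fast for every weakly closed $\mathcal K$ on which $\mu_P\ne\mu_0$.}

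\begin{proof}
Work on the event of Lemma~\ref{lem:count}, and fix $P\in\mathcal K$. The measure $\mu_P$ has mass at most one and differs from the probability measure $\mu_0$. So $\mu_P(B)<\mu_0(B)$ for some set $B$. Put
\[
v_r(y)=w_r(y)\{1+\lambda\one_B(r,y^{obs})\}+\eta.
\]
This family is observable by MAR. Choosing first $\lambda>0$ and then $\eta>0$ small, we obtain
\[
\log Ps\le\lambda\mu_P(B)+2^p\eta<\mu_0(B)\log(1+\lambda)\le\ell(v).
\]
Approximate each $v_r$ in $L^1(P+P_0)$ by a continuous function of $y^{obs}$ with values in $[\eta,1+\lambda+\eta]$. The logarithm is Lipschitz on this interval, so the strict inequality persists.

We now have a continuous $v$ and an $\epsilon>0$ for which $\mathcal U=\{P':\log P's<\ell(v)-\epsilon\}$ is a weakly open neighborhood of $P$. By Markov's inequality and \eqref{eq:key},
\[
\Pi_n(\tilde P\in\mathcal U)\le e^{n\{\ell(v)-\epsilon\}}\int(\tilde Ps)^{-n}\,d\Pi_n\le e^{-n\epsilon+o(n)}.
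\]
Since $\Rbar^p$ is compact, $\mathcal K$ is weakly compact, and finitely many such neighborhoods cover it.
\end{proof}

\restate{Theorem~\ref{thm:main}}{Under MAR, for $\nu$-almost every identified $C_0$ and every neighborhood $\mathcal A$ of $C_0$, $\Pi_n(C\in\mathcal A)\to1$ almost surely.}

\begin{proof}
The measures $\Pi$ and $\nu$ have the same null sets.

The model $\mathcal M$ is compact. Indeed, by Helly's selection theorem, any sequence $(C_k,h^k)$ has a subsequence along which $C_k\to C$ and each $h_j^k$ converges pointwise to a nondecreasing $h_j$. Let $\xi\sim N_p(0,I_p)$. Each $h_j$ is almost surely continuous at the standard normal variable $(C^{1/2}\xi)_j$. Monotonicity then gives $h^k(C_k^{1/2}\xi)\to h(C^{1/2}\xi)$ almost surely, so the laws converge weakly.

We may take $\mathcal A$ open. Then $\mathcal K=\{P:(C,P)\in\mathcal M\text{ for some }C\notin\mathcal A\}$ is compact. By identification it contains no $P$ with $\mu_P=\mu_0$. Theorem~\ref{thm:conc} gives $\Pi_n(C\notin\mathcal A)\le\Pi_n(\tilde P\in\mathcal K)\to0$.
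\end{proof}

\restate{Corollary~\ref{cor:margins}}{For $\nu$-almost every $C_0$ with $(C_0,P_0)$ identified, the posterior of $\tilde F_j(x)$ is strongly consistent at continuity points of $F_j$. It is so at every $x$ if variable $j$ is visible, which is automatic for nonsingular $C_0$.}

\begin{proof}
Let $x$ be a continuity point. Let $\mathcal K$ be the closure of the set of laws $P$ occurring in $\mathcal M$ with $|P(y_j\le x)-F_j(x)|\ge\epsilon$. The map $P\mapsto P(y_j\le x)$ is weakly continuous at $P_0$, so $P_0\notin\mathcal K$. By compactness, every law in $\mathcal K$ occurs in $\mathcal M$. Identification gives $\mu_P\ne\mu_0$ on $\mathcal K$, and Theorem~\ref{thm:conc} applies.

At an atom $x$, open a gap in the data. Let $g$ add $\one\{y_j>x\}$ to coordinate $j$. Let $f$ be its continuous left inverse that collapses $[x,x+1]$ to $x$ in that coordinate. The data $g(Y_i)$ are MAR with mechanism $w_r\circ f$ and have the same ranks as before. Their $j$th margin is continuous at $x+1/2$, where it equals $F_j(x)$, and their margin adjustment there equals $\tilde F_j(x)$. There are only countably many atoms, so it suffices to show that the relabeled problem is identified.

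Suppose a member of $\mathcal M$, represented by $(C,h)$, reproduces the relabeled observed-data measure. Then $(C,f\circ h)$ reproduces $\mu_0$, so $C=C_0$ and $f\{h(\zeta)\}\sim P_0$. A nondecreasing function of a standard normal variable is determined almost everywhere by its law. Hence $f\{h(Z_1)\}=Y_1$ almost surely. No relabeled observation falls in $(x,x+1]$, so
\[
\Pr\{h_j(Z_{1j})\in(x,x+1],\ R_{1j}=0\}=0.
\]
By visibility, $h_j(Z_{1j})\notin(x,x+1]$ almost surely. Thus $h(Z_1)=g(Y_1)$ almost surely, as required.

Finally, let $C_0$ be nonsingular. Identification forces $\Pr(R_{1j}=0)>0$, since otherwise taking $h_j\equiv+\infty$ would leave $\mu_0$ unchanged. By MAR,
\[
\Pr(R_{1j}=0\mid Z_1)=1-\sum_{r:\,r_j=1}w_r(Y_1)
\]
depends only on the coordinates of $Z_1$ other than $j$. Those coordinates have an everywhere positive conditional density given $Z_{1j}$, so variable $j$ is visible.
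\end{proof}

\end{document}
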